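# THE DISTANCE TO METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radius theorem says how large a Lipschitz perturbation must be to destroy the metric regularity of a mapping. We ask how large it must be to *create* regularity. For an irregular mapping between Euclidean spaces whose graph is closed, convex, and of dimension larger than that of the range space, this "distance to regularity" is the reciprocal of an outer norm. For a single continuous inequality on a locally compact metric space, we give an exact minimax formula. Our main result is that in general the distance is not computable. For piecewise linear functions from $\mathbb R^9$ to $\mathbb R^5$ with rational coefficients and Lipschitz constant at most one, no algorithm can tell whether the distance is zero or at least a certain positive constant. Consequently the radius theorem has no counterpart for irregular mappings: no first-order condition on the graph can even characterize when the distance vanishes.

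**Key words:** metric regularity, radius theorem, condition number, distance to ill-posedness, piecewise linear function, mean-payoff game, undecidability.

**AMS 2020 Subject Classification:** Primary: 49J53; Secondary: 90C31, 03D35.

## 1 Introduction

Suppose that a system of constraints turns out to be degenerate, and that we are prepared to alter it in order to repair the defect. How large must the alteration be? For smooth equations with enough unknowns there is little to say, because surjective matrices are dense. With inequalities or nonsmooth data, however, degeneracy can be robust. The equation $|x|=y$ has no solution for negative $y$, and adding a small Lipschitz function that vanishes at zero does not help. The distance to the nearest well-posed system then measures how badly posed the system is.

The relevant notion of well-posedness is metric regularity. A mapping $F:X\rightrightarrows Y$ from a metric space to a normed space is *metrically regular* at $\bar x$ for $\bar y\in F(\bar x)$ if, for some $\kappa>0$,

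$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$

We write $\operatorname{reg}F(\bar x|\bar y)$ for the infimum of such $\kappa$. A perturbation $g:X\to Y$ is measured by $\operatorname{lip}g(\bar x)$, the infimum of its Lipschitz constants on neighborhoods of $\bar x$. The cost of destroying regularity is given by the following descendant of the Eckart-Young theorem.

**Theorem 1.1.** (radius theorem, [6]) *If $X$ and $Y$ are finite-dimensional normed spaces and $\operatorname{gph}F$ is locally closed at $(\bar x,\bar y)$, then*

$$\inf\{\operatorname{lip}g(\bar x)\mid F+g\text{ is not metrically regular at }\bar x\text{ for }\bar y+g(\bar x)\}=\frac1{\operatorname{reg}F(\bar x|\bar y)}.$$

This was extended to single-valued continuous mappings in infinite dimensions by Ioffe [12], to Riemannian domains by Dontchev and Lewis [5], and to Asplund spaces by Gfrerer and Kruger [9]. Dontchev and Lewis also regard $\operatorname{lip}(g-g')(\bar x)$ as a pseudo-metric on perturbations. The reciprocal modulus is then the distance function of the set of irregular mappings, and they deduce the sensitivity of the modulus from this fact, in the spirit of Demmel [4].

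These results describe the boundary of that set from the regular side. At every irregular mapping they return the value zero. Our subject is the distance function on the other side.

**Distance to metric regularity.** *For $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}F$, define*

$$\operatorname{dist}F(\bar x|\bar y)=\inf\{\operatorname{lip}g(\bar x)\mid F+g\text{ is metrically regular at }\bar x\text{ for }\bar y+g(\bar x)\}.$$

For conic linear systems under linear perturbations, both sides have long been understood, through the work of Renegar [14] and Freund and Vera [8]. We begin by checking that their picture survives for convex mappings under Lipschitz perturbations. The *outer norm* of a positively homogeneous mapping $H$ is $\|H\|^+=\sup\{\|y\|: y\in H(x),\ \|x\|\le1\}$.

**Theorem 1.2.** (convex mappings) *Let $X$ and $Y$ be Euclidean spaces. Let $F:X\rightrightarrows Y$ have a closed convex graph of dimension greater than $\dim Y$, and let $H$ be the mapping whose graph is the tangent cone to $\operatorname{gph}F$ at $(\bar x,\bar y)$. If $F$ is not metrically regular at $\bar x$ for $\bar y$, then*

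$$\operatorname{dist}F(\bar x|\bar y)=\frac1{\|H^{-1}\|^+},$$

*and the infimum is unchanged if only linear perturbations are allowed.*

**Proof.** Take $(\bar x,\bar y)=(0,0)$. The right-hand side is the infimum $\rho$ of $\|y\|/\|x\|$ over points of $\operatorname{gph}F$ with $x\ne0$. It is finite by the dimension hypothesis. By the Robinson-Ursescu theorem [16, Thm 9.48], a mapping with closed convex graph is metrically regular at $\bar x$ for $\bar y$ exactly when $\bar y$ is interior to its range. Hence some unit vector $e$ satisfies $\langle e,y\rangle\ge0$ on the range of $F$.

Suppose $g(0)=0$ and $\operatorname{lip}g(0)<\rho$. If $y\in F(x)$ and $y+g(x)=-te$ with $t>0$, then

$$\|g(x)\|=\|y+te\|>\|y\|\ge\rho\|x\|.$$

This is impossible for $x$ near $0$, so $F+g$ is not regular.

Now let $\lambda>\rho$. Choose $(x_0,y_0)$ in the relative interior of $\operatorname{gph}F$ with $\|y_0\|<\lambda\|x_0\|$, and a linear map $B$ with $Bx_0=-y_0$ and $\|B\|<\lambda$. Consider $\pi_B(x,y)=y+Bx$ on the span of $\operatorname{gph}F$.

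If $\pi_B$ is not onto, its kernel has dimension at least two, so it contains a point $(x_1,y_1)$ with $x_1$ independent of $x_0$. Choose $e'$ outside the range of $\pi_B$ and a functional $x^*$ with $x^*(x_0)=0$ and $x^*(x_1)=1$. Adding a small nonzero multiple of $x^*(\cdot)e'$ to $B$ raises the rank of $\pi_B$ and preserves both conditions on $B$. We may therefore assume that $\pi_B$ is onto. Then $0=\pi_B(x_0,y_0)$ is interior to the range of $F+B$, so $F+B$ is regular. □

The radius theorem passed from convex to general mappings with no change in its form, so one might expect the same of Theorem 1.2, perhaps with a coderivative in place of $H$. Our main result shows that this is impossible, even for a very simple class of nonsmooth functions.

We call a function *piecewise linear* if it is linear on each of finitely many polyhedral convex cones covering its domain. Such a function is continuous. It is *rational* if the cones and the linear maps have rational coefficients, in which case it is a finite object that can be given to an algorithm.

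**Theorem 1.3.** (the distance to regularity is not computable) *Fix $m\ge5$ and $n\ge m+4$. There are a constant $\gamma>0$ and a computable sequence of rational piecewise linear functions $f_\nu:\mathbb R^n\to\mathbb R^m$, with Lipschitz constants at most one, such that each $f_\nu$ satisfies one of the following:*

(a) *For some piecewise linear $g$, the function $f_\nu+\eta g$ is metrically regular everywhere for all small $\eta>0$. In particular, $\operatorname{dist}f_\nu(0|0)=0$.*

(b) $\operatorname{dist}f_\nu(0|0)\ge\gamma$.

*No algorithm decides, given $\nu$, which alternative holds.*

By contrast, for rational piecewise linear functions, Tarski's theorem [17] decides metric regularity and computes the modulus and the radius exactly. Thus membership in the set of regular mappings is decidable, while membership in its closure, for the pseudo-metric of [5], is not.

The closest earlier result we know is that of Franek and Krčál [7]. They show that, in suitable dimensions, it is undecidable whether a piecewise affine system remains solvable under all continuous perturbations of a given uniform size. We borrow from them the idea of importing undecidability through an extension problem for continuous maps (see also [3]). In their setting the extension problem concerns the values of the system itself. Metric regularity is a local condition on rates, and our task is to make such a condition impose a global topological constraint on the perturbation.

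Section 2 gives an exact formula for one nonconvex inequality. Section 3 contains the construction behind Theorem 1.3. Section 4 completes the proof and draws some consequences.

## 2 A distance theorem for inequalities

In this section $X$ is a locally compact metric space, for instance a Riemannian manifold, and $\mathbb B_r(x)$ denotes a closed ball. The inequality $f(x)\le y$, for a continuous function $f:X\to\mathbb R$, corresponds to the mapping $F(x)=[f(x),\infty)$.

Fix $\bar x\in X$ and $c,r>0$, and consider a game of $N$ rounds. In round $i$, one player names a point $x_i\in\mathbb B_r(\bar x)$ and a step length $t_i\in[0,r]$. The other replies with a point $u_i\in\mathbb B_{t_i}(x_i)$. With $x_{N+1}=x_1$, put

$$\rho_N(c,r)=\sup_{x_1,t_1}\inf_{u_1}\cdots\sup_{x_N,t_N}\inf_{u_N}\ \frac{\Big[\sum_{i=1}^N\big(f(u_i)-f(x_i)+ct_i\big)\Big]_+}{\sum_{i=1}^N d(u_i,x_{i+1})},$$

where $0/0=0$ and $\alpha/0=\infty$ for $\alpha>0$. The numerator is the total shortfall from descent at rate $c$. The denominator is the distance over which a perturbation can make up that shortfall.

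**Theorem 2.1.** (the price of a prescribed modulus) *Under these assumptions, for every $\kappa\in(0,\infty]$,*

$$\inf\big\{\operatorname{lip}g(\bar x)\ \big|\ \operatorname{reg}(F+g)(\bar x\,|\,f(\bar x)+g(\bar x))<\kappa\big\}=\inf_{c>1/\kappa,\ r>0}\ \sup_N\rho_N(c,r).$$

*In particular, $\operatorname{dist}F(\bar x|f(\bar x))=\inf_{c,r>0}\sup_N\rho_N(c,r)$.*

The proof combines Rockafellar's construction of a potential from cyclic inequalities [15] with value iteration, as in the correspondence between tropical inequalities and mean-payoff games [1].

**Proof.** Suppose $F+g$ has modulus less than $\kappa$, and let $\lambda>\operatorname{lip}g(\bar x)$. Choose $c>1/\kappa$ such that the modulus is less than $1/c$. For small $r$, the function $g$ is $\lambda$-Lipschitz on $\mathbb B_{2r}(\bar x)$, and regularity supplies in every round a reply with

$$(f+g)(u_i)\le(f+g)(x_i)-ct_i.$$

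With these replies,

$$\sum_i\big(f(u_i)-f(x_i)+ct_i\big)\le\sum_i\big(g(x_{i+1})-g(u_i)\big)\le\lambda\sum_i d(u_i,x_{i+1}).$$

Hence $\rho_N(c,r)\le\lambda$ for all $N$.

Conversely, suppose $c>1/\kappa$ and $\sup_N\rho_N(c,r)<\lambda<\infty$. Decreasing $r$ does not increase $\rho_N$, so we may assume that $\mathbb B_{2r}(\bar x)$ is compact. For continuous $g$ define

$$(\mathcal Sg)(z)=\sup_{x\in\mathbb B_r(\bar x),\ t\in[0,r]}\ \min_{u\in\mathbb B_t(x)}\big\{f(u)-f(x)+ct-\lambda d(z,x)+g(u)\big\}.$$

The operator $\mathcal S$ is monotone, and $\mathcal Sg$ is $\lambda$-Lipschitz. Put $g_0=-\lambda d(\cdot,\bar x)$ and $g_N=\mathcal S^Ng_0$. The choice $x=\bar x$, $t=0$ shows that $g_1\ge g_0$, so the sequence increases.

The number $g_N(\bar x)$ is the value of our game with the payoff

$$\sum_{i=1}^N\big(f(u_i)-f(x_i)+ct_i\big)-\lambda\Big(d(\bar x,x_1)+\sum_{i=1}^{N-1}d(u_i,x_{i+1})+d(u_N,\bar x)\Big).$$

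Since $\rho_N(c,r)<\lambda$, the triangle inequality gives $g_N(\bar x)\le0$. Hence $g_N$ converges to a $\lambda$-Lipschitz function $g$. The convergence is uniform on $\mathbb B_{2r}(\bar x)$, and therefore $g=\mathcal Sg$. Taking $z=x$ yields

$$\min_{\mathbb B_t(x)}(f+g)\le(f+g)(x)-ct\qquad(x\in\mathbb B_r(\bar x),\ 0\le t\le r).$$

Thus $F+g$ has modulus at most $1/c<\kappa$. □

This argument depends on the order structure of a single inequality. An equation demands ascent as well as descent, and we show next what the conflict between the two can express.

## 3 A construction for piecewise linear equations

Throughout this section, all spaces carry the $\ell_1$ norm. Let $S$ be the unit sphere of $\mathbb R^k$.

A *clause* in $N$ variables is a triple $(C,I,\sigma)$. Here $C\subset\mathbb R^k$ is a nonempty finite union of rational polyhedral convex cones, $I$ is a nonempty subset of $\{1,\dots,N\}$, and $\sigma=\pm1$. A *solution* of a system of clauses $(C_j,I_j,\sigma_j)$, $j=1,\dots,J$, is a continuous function $a:S\to\mathbb R^N$ such that

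$$\min_{i\in I_j}\sigma_ja_i(p)<0\quad\text{for all }j\text{ and all }p\in C_j\cap S.$$

The *pattern* of the system consists of $N$ and the list of pairs $(I_j,\sigma_j)$.

**Theorem 3.1.** (encoding clauses) *Fix $k\ge1$, $n\ge k+6$, and a pattern. There are constants $\lambda,\Lambda>0$ and an algorithm that assigns to each system with this pattern a rational piecewise linear function $f:\mathbb R^n\to\mathbb R^{k+2}$, with Lipschitz constant at most $\Lambda$, such that:*

(i) *If the system has a solution, then for some piecewise linear $g$ the function $f+\eta g$ is metrically regular everywhere for all small $\eta>0$.*

(ii) *If the system has no solution, then $\operatorname{dist}f(0|0)\ge\lambda/2$.*

The idea is to view the last component of $f$ as a landscape depending on parameters. Each clause becomes a level valley or ridge in the shape of a tree, with steep sides and with outlets indexed by $I_j$. A regularizing perturbation must tilt each valley so that its closed end drains through some outlet, and must tilt each ridge in the opposite sense. One parameter brings the closed ends arbitrarily near a common root. Since the rate of regularity is uniform, the perturbation must then satisfy all the clauses relative to its value at that root.

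### The function

Choose distinct points $v_0=0,v_1,\dots,v_N,e_1,\dots,e_J$ of the form $(i,i^2,i^3)$ with $i$ an integer. Any four or fewer of them are affinely independent, so distinct segments joining them meet only at common endpoints. Let $R\ge1$ bound their mutual distances. Define

$$T_j=[0,e_j]\cup\bigcup_{i\in I_j}[e_j,v_i],\qquad V_j=\{0\}\cup\{v_i:i\in I_j\}.$$

We call $[0,e_j]$ the *stem* of the tree $T_j$, and the other segments its *legs*.

Fix a rational $\varepsilon\in(0,1/3]$ such that every leg has distance at least $\varepsilon$ from the origin, and

$$d(z,T_j)+d(z,T_l)\ge5\varepsilon\, d(z,V_j\cap V_l)\qquad(z\in\mathbb R^3,\ j\ne l).\tag{3.1}$$

To see that this is possible, consider one segment from each tree. If they share an endpoint, it lies in $V_j\cap V_l$, and Hoffman's error bound [10] applies. If they are disjoint, the sum of the distances to them is at least a positive multiple of $1+\|z\|$.

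Write points of $\mathbb R^n$ as $(q,w)$, where

$$q=(p,\tau)\in\mathbb R^k\times\mathbb R,\qquad w=(s,r,z)\in\mathbb R\times\mathbb R^{n-k-5}\times\mathbb R^3,$$

and identify $z\in\mathbb R^3$ with $w=(0,0,z)$. Put

$$t=t(q)=\|q\|,\qquad\delta_j=\delta_j(q)=\tfrac12\big(|\tau|+d(p,C_j)\big)\in[0,t/2].$$

We scale each tree by $t$ and remove the beginning of its stem:

$$T_j(q)=[\delta_je_j,\,te_j]\cup\bigcup_{i\in I_j}[te_j,\,tv_i].$$

Then

$$\varepsilon\delta_j(q)\le\|z\|\le R\|q\|\quad\text{for all }z\in T_j(q).\tag{3.2}$$

Next define two functions of $(q,w)$, both independent of $s$:

$$d_j=\|r\|+d(z,T_j(q)),\qquad\omega_j=\varepsilon\, d(z,tV_j).$$

On the set $Z_j=\{d_j\le2\omega_j\}$ define $h$ by

$$\sigma_jh=\min\big\{|s|+2d_j,\ \ \sigma_js+2\min\{\omega_j,\,2\omega_j-d_j\}\big\},\tag{3.3}$$

and put $h=s$ outside these sets. Finally, let

$$f(q,w)=(q,h(q,w)).$$

We check that $h$ is well defined and continuous. Formula (3.3) gives $h=s$ wherever $d_j=2\omega_j$. At a point of $Z_j\cap Z_l$ with $j\neq l$, put $D=d(z,t(V_j\cap V_l))$. By (3.1), rescaled,

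$$5\varepsilon D\le d_j+d_l\le2\omega_j+2\omega_l\le4\varepsilon D.$$

Hence $d_j,d_l,\omega_j,\omega_l$ all vanish there, and both definitions give $h=s$.

The functions $d_j$ and $\omega_j$ are minima of finitely many parametric linear programs with rational, homogeneous data. Thus $f$ is rational piecewise linear, and its pieces can be computed by Fourier-Motzkin elimination. Since $t$ and $\delta_j$ are 1-Lipschitz, whatever the cones $C_j$, the function $f$ has a Lipschitz constant $\Lambda$ depending only on $R$.

We record three consequences of (3.3).

* **(H1)** If $d_j\ge\omega_j$ for all $j$, then $h-s$ is constant on the line through $(q,w)$ in the $s$-direction.
* **(H2)** If $d_j\le\omega_j$, then $\sigma_jh=\min\{|s|+2d_j,\ \sigma_js+2\omega_j\}$.
* **(H3)** If $|s|+d_j\le\omega_j$, then $\sigma_jh=|s|+2d_j$.

To test regularity we use, as in [11], the *slope* of a function $u$:

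$$|\nabla u|(w)=\limsup_{w'\to w}\frac{[u(w)-u(w')]_+}{\|w-w'\|}.$$

### From solutions to perturbations

**Lemma 3.2.** (draining the trees) *Statement* (i) *of Theorem 3.1 holds.*

**Proof.** Approximate a solution by a piecewise affine function on $S$, extend it homogeneously, and multiply by a large constant. We obtain a piecewise linear $a:\mathbb R^k\to\mathbb R^N$ for which

$$\mu_j(q):=\min_{i\in I_j}\sigma_ja_i(p)\le-3\|p\|\quad\text{whenever }p\in C_j.$$

By compactness and homogeneity, there is $\delta_0>0$ such that

$$\delta_j(q)\le\delta_0t(q)\ \Longrightarrow\ \mu_j(q)\le-2t(q).\tag{3.4}$$

We first define $\varphi(q,z)$ for $z\in\bigcup_jtT_j$. At the vertices, set

$$\varphi(q,0)=0,\qquad\varphi(q,tv_i)=a_i(p),\qquad\varphi(q,te_j)=\sigma_j(\mu_j+t).$$

Let $[u,u']$ be an edge of $T_j$, oriented away from the root $0$. Let $\alpha$ and $\beta$ be the values of $\sigma_j\varphi$ at $tu$ and $tu'$. For $0\le\xi\le t$, set

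$$\sigma_j\varphi\big(q,\,tu+\xi(u'-u)\big)=\min\big\{\alpha+L\xi,\ \ \max\{\alpha,\beta+t\}-\xi,\ \ \beta+L(t-\xi)\big\}.\tag{3.5}$$

Here $L\ge1$ is so large that, for all $q$, we have $|\alpha-\beta|\le Lt$ on every edge and $\mu_j+2t\le L\delta_0t$ for every $j$. The first condition makes (3.5) agree with the vertex values.

Thus $\varphi$ is continuous and piecewise linear on a finite union of polyhedral cones. Extend it to a piecewise linear function of all $(q,z)$, for example by refining these cones to part of a complete simplicial fan and assigning the value zero on the remaining rays.

Put $g=(0,\varphi)$ and $H=h+\eta\varphi$, where $0<\eta\le1/4$ is so small that $\eta\varphi$ is $\frac14$-Lipschitz. We claim that, for every $q$,

$$\text{both }H(q,\cdot)\text{ and }-H(q,\cdot)\text{ have slope at least }\eta/R\text{ at every }w.\tag{3.6}$$

In the situation of (H1), this follows by moving $s$. Otherwise $d_j<\omega_j$ for some $j$, so (H2) holds on a neighborhood of $w$. Increase $\sigma_js$ and $\|r\|$ simultaneously at unit rate. Both terms in (H2) increase at rate at least one, and $\varphi$ does not change. Hence $-\sigma_jH$ has slope at least $1/2$.

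It remains to decrease $\sigma_jH$. If the second term in (H2) attains the minimum, decrease $\sigma_js$. If the first term attains the minimum and is positive, move $w$ toward a nearest point of $T_j(q)$. In either case $\sigma_jh$ has slope at least one, so $\sigma_jH$ has slope at least $3/4$.

In the remaining case $w\in T_j(q)$, and $w\notin tV_j$ because $\omega_j>0$. The function $h$ vanishes along $T_j(q)$. Edges of $T_j$ have length at most $R$, so it suffices to decrease (3.5) at rate at least one in $\xi$, while staying in $T_j(q)$. There are three possibilities.

* *The point is interior to a segment of $T_j(q)$.* Each term of (3.5) has derivative of absolute value at least one. Move in a direction in which an active term decreases.
* *The point is $te_j$.* Take a leg with $\sigma_ja_i=\mu_j$. On it $\alpha=\beta+t$, so the second term is active at $\xi=0$. Increase $\xi$.
* *The point is the end $\delta_je_j$ of the stem.* Here $\xi=\delta_j$, and the first two terms are $L\delta_j$ and $[\mu_j+2t]_+-\delta_j$. The second does not exceed the first: this follows from (3.4) if $\delta_j\le\delta_0t$, and from the choice of $L$ otherwise. So a decreasing term is active, and we increase $\xi$.

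This proves (3.6).

Now fix $0<c<\eta/R$, a point $(q,w)$, and a target $(q',y)$. Let $w'$ minimize $|H(q',\cdot)-y|+c\|\cdot-w\|$. By (3.6), $H(q',w')=y$. Moreover,

$$c\|w'-w\|\le|H(q',w)-y|\le|H(q,w)-y|+(\Lambda+1)\|q'-q\|.$$

Hence $f+\eta g$ is metrically regular everywhere. □

### From perturbations to solutions

For the converse we must allow an arbitrary Lipschitz perturbation, which may act on all components of $f$. Set

$$\lambda=\frac{\varepsilon^2}{50R}.$$

**Lemma 3.3.** (reading off a solution) *Suppose that $g(0)=0$, $\operatorname{lip}g(0)<\lambda/2$, and $\operatorname{reg}(f+g)(0|0)<\kappa<\infty$. Put $c=\min\{\varepsilon/8,\,1/(2\kappa)\}$. Then the system has a solution whose components are 1-Lipschitz and bounded by one in absolute value, and which satisfies*

$$\min_{i\in I_j}\sigma_ja_i(p)\le-c\quad\text{for all }j\text{ and all }p\in C_j\cap S.$$

**Proof.** The radial retraction onto a ball is 2-Lipschitz. Composing with it, we may assume that $g=(g_1,g_2)$, with values in $\mathbb R^{k+1}\times\mathbb R$, is $\lambda$-Lipschitz on all of $\mathbb R^n$.

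*Step 1: the perturbed slices.* By the contraction principle, the equation

$$Q+g_1(Q,w)=q+g_1(q,0)$$

has a unique solution $Q=Q(q,w)$. It satisfies $Q(q,0)=q$ and

$$\|Q(q,w)-Q(q',w')\|\le2\|q-q'\|+2\lambda\|w-w'\|.\tag{3.7}$$

Fix $q$. For a function $u$ on $\mathbb R^n$, write $\tilde u(w)=u(Q(q,w),w)$. In particular, $\tilde g_2$ is $2\lambda$-Lipschitz.

The points $(Q(q,w),w)$ form a level set of the first $k+1$ components of $f+g$. Apply metric regularity to targets that differ from the current value only in the last component. It follows that

$$\pm(\tilde h+\tilde g_2)\text{ both have slope at least }1/\kappa\text{ at }w\tag{3.8}$$

whenever $(q,w)$ lies in a fixed neighborhood of zero.

*Step 2: the perturbed vertices.* Fix $j$, and suppose that $q$ is small and $\tau\ne0$, so that $\delta_j(q)>0$. The maps

$$w\mapsto\tilde t(w)v_i\qquad\text{and}\qquad w\mapsto\tilde\delta_j(w)e_j$$

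have Lipschitz constant at most $2\lambda R\le1/6$. Denote their fixed points by $w_i$ and $w^*$. For any $\frac12$-contraction $\Psi$, the distance from $w$ to the fixed point lies between $\frac23\|w-\Psi w\|$ and $2\|w-\Psi w\|$. Taking $w=0$, and noting that $\|v_i\|\ge3$ for $i\ge1$, we get

$$w_0=0,\qquad\|w_i\|\ge\|q\|\ \ (i\ge1),\qquad0<\|w^*\|\le2R\delta_j(q).\tag{3.9}$$

Consider the closed set

$$W=\{w:\ |s|+\tilde d_j(w)\le\tilde\omega_j(w)\}.$$

It contains $w^*$, and $\tilde h(w^*)=0$. Each $w\in W$ lies within $\varepsilon\|w\|$ of $T_j(Q(q,w))$. Hence (3.2) and (3.7) give

$$(1-\varepsilon)\|w\|\le R\big(\|q\|+2\lambda\|w\|\big),\qquad\varepsilon\big(\delta_j(q)-\lambda\|w\|\big)\le(1+\varepsilon)\|w\|.$$

These imply $\|w\|\le2R\|q\|$ and $\delta_j(q)\le2\|w\|/\varepsilon$. Thus $W$ is compact, (3.8) applies throughout $W$ when $q$ is small, and

$$0<\|w^*\|\le\frac{4R}\varepsilon\|w\|\qquad(w\in W).\tag{3.10}$$

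*Step 3: descent reaches an outlet.* Let $\hat w=(\hat s,\hat r,\hat z)$ minimize

$$\sigma_j(\tilde h+\tilde g_2)(w)+c\|w-w^*\|$$

over $W$. Since $c<1/\kappa$, (3.8) shows that $\hat w$ is not interior to $W$. So, for some $i\in I_j\cup\{0\}$,

$$|\hat s|+\tilde d_j(\hat w)=\tilde\omega_j(\hat w)=\varepsilon\|\hat z-\tilde t(\hat w)v_i\|.$$

It follows that

$$\|\hat w-w_i\|\le2\|\hat w-\tilde t(\hat w)v_i\|\le2\Big(1+\frac1\varepsilon\Big)\tilde\omega_j(\hat w)\le\frac4\varepsilon\,\tilde\omega_j(\hat w).$$

By (H3), $\sigma_j\tilde h(\hat w)\ge\tilde\omega_j(\hat w)$. Comparing the objective values at $\hat w$ and $w^*$, we obtain

$$\frac\varepsilon4\|\hat w-w_i\|+\sigma_j\tilde g_2(\hat w)+c\|\hat w-w^*\|\le\sigma_j\tilde g_2(w^*).\tag{3.11}$$

If $i=0$, then (3.10) and (3.11) give $\hat w\ne0$ and

$$\frac\varepsilon4\|\hat w\|\le2\lambda\big(\|\hat w\|+\|w^*\|\big)\le\frac{10\lambda R}\varepsilon\|\hat w\|=\frac\varepsilon5\|\hat w\|,$$

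a contradiction. Hence $i\in I_j$. Since $2\lambda+c\le\varepsilon/4$, inequality (3.11) implies

$$\sigma_j\tilde g_2(w_i)+c\|w_i-w^*\|\le\sigma_j\tilde g_2(w^*).\tag{3.12}$$

*Step 4: the solution.* The fixed points $w_i=w_i(q)$ are defined for every $q$ and do not depend on $j$. Put

$$b_i(q)=g_2\big(Q(q,w_i(q)),w_i(q)\big)-g_2(q,0).$$

By (3.7), $w_i$ is $4R$-Lipschitz in $q$, and $Q(q,w_i(q))$ is 3-Lipschitz. So $b_i$ has Lipschitz constant at most $8\lambda R\le1$, and $b_i(0)=0$. From (3.9) and (3.12),

$$\min_{i\in I_j}\sigma_jb_i(q)\le-c\|q\|+(c+2\lambda)\|w^*\|\le-c\|q\|+2R\delta_j(q)$$

for all small $q$ with $\tau\ne0$. By continuity, the inequality between the first and last expressions also holds when $\tau=0$. In that case $\delta_j(q)=0$ for $p\in C_j$. Therefore $a_i(p)=b_i(\rho p,0)/\rho$, for a small $\rho>0$, is the required solution. □

Lemma 3.3 implies statement (ii), so the proof of Theorem 3.1 is complete.

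## 4 Undecidability and its consequences

By the theorem of Novikov [13] and Boone [2], some finitely presented group has an unsolvable word problem. Every finitely presented group is the fundamental group of a finite simplicial complex, and words in the generators translate into edge loops. We can thus fix a finite complex $K$, with vertices $1,\dots,N$, for which no algorithm decides whether an edge loop is contractible. We realize $K$ as the set $|K|$ of probability vectors in $\mathbb R^N$ whose support is a face.

**Proof of Theorem 1.3.** First let $k=3$. Given an edge loop, divide the equator of $S$ into consecutive arcs with rational endpoints, one for each edge traversed. Parametrize the loop by a map $\ell$ from the equator to $|K|$ that sends each arc onto its edge. Let $E_i$ be the cone generated by the origin and those arcs whose edge does not contain the vertex $i$. Consider the clauses

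$$(\mathbb R^3,\{1,\dots,N\},+1),$$

$$(\mathbb R^3,I,-1)\quad\text{for each nonempty }I\text{ that is not a face of }K,$$

$$(E_i,\{i\},-1)\quad\text{for }i=1,\dots,N.$$

Their pattern depends only on $K$. We claim that they have a solution exactly when $\ell$ is contractible.

If $\ell$ is contractible, it extends over both hemispheres to a continuous map $\Phi:S\to|K|$. Put $a_i=1/(2N)-\Phi_i$. At each point some $\Phi_i$ is at least $1/N$, so the first clause holds. A set that is not a face always contains an index with $\Phi_i=0$, and $\Phi_i$ vanishes on $E_i\cap S$. So the other clauses hold as well.

Conversely, given a solution $a$, define

$$\Phi_i=\frac{[-a_i]_+}{\sum_l[-a_l]_+}.$$

The denominator is positive by the first clause. By the second group of clauses, the support of $\Phi(p)$ is always a face, so $\Phi$ maps $S$ continuously into $|K|$. By the third group, $\Phi$ maps each arc into its edge. The straight-line homotopy between $\ell$ and the restriction of $\Phi$ to the equator therefore stays in $|K|$. Hence $\ell$ is contractible, and the claim follows.

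For general $k=m-2\ge3$, place the same cones in $\mathbb R^3\times\{0\}\subset\mathbb R^k$. By the Tietze extension theorem, this does not affect solvability.

Now enumerate the edge loops and apply Theorem 3.1, noting that $n\ge k+6$. The constants $\lambda$ and $\Lambda$ are the same for all loops. Passing to Euclidean norms changes them by fixed factors. Multiplying all the functions by one small rational number then gives a sequence $f_\nu$ with Lipschitz constants at most one. Contractible loops give alternative (a), and the others give alternative (b), with a common $\gamma>0$. An algorithm distinguishing the alternatives would decide contractibility. □

In the corollaries, $m\ge5$ and $n\ge m+4$ are fixed.

By a *first-order condition* on $f$ we mean a sentence built from polynomial inequalities with rational coefficients, the relation $y=f(x)$, logical connectives, and quantifiers over real variables. Such sentences can express suprema, infima, and limits over finite-dimensional variables. In particular, they can describe tangent and normal cones, graphical derivatives, coderivatives, and their inner and outer norms. Both right-hand sides in Theorems 1.1 and 1.2 are definable in this way from the graph of the mapping, for Euclidean norms.

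**Corollary 4.1.** (no finite formula) *No first-order condition is equivalent to $\operatorname{dist}f(0|0)=0$ for all piecewise linear $f:\mathbb R^n\to\mathbb R^m$.*

**Proof.** Substituting the description of $f_\nu$ into such a condition gives a sentence about the ordered field of real numbers. Its truth is decidable by Tarski's theorem [17], contradicting Theorem 1.3. □

The distance to regularity under *linear* perturbations is first-order definable, and it is at least $\operatorname{dist}f(0|0)$. Hence some piecewise linear functions can be regularized by arbitrarily small Lipschitz perturbations but not by arbitrarily small linear ones. For the radius of regularity in finite dimensions, by contrast, the two classes of perturbations give the same value [6].

A theorem of the alternative would supply a finitely checkable certificate whenever regularity cannot be restored by small perturbations. This too is ruled out.

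**Corollary 4.2.** (no certificates) *The set of rational piecewise linear functions $f:\mathbb R^n\to\mathbb R^m$ with $\operatorname{dist}f(0|0)>0$ is not recursively enumerable.*

**Proof.** Otherwise we could enumerate the noncontractible loops in $K$. The contractible loops can be enumerated by listing combinatorial homotopies. Running both enumerations would decide contractibility. □

Finally, even when regularity can be restored at arbitrarily small cost, the conditioning of the repaired system obeys no computable bound.

**Corollary 4.3.** (conditioning after repair) *Let $f_\nu$ and $\gamma$ be as constructed above. For every computable sequence of positive integers $\kappa_\nu$, there is an index $\nu$ such that $\operatorname{dist}f_\nu(0|0)=0$, and yet*

$$\operatorname{reg}(f_\nu+g)(0|g(0))\ge\kappa_\nu\quad\text{whenever }\operatorname{lip}g(0)<\gamma.$$

**Proof.** Suppose not. Undoing the fixed rescaling and applying Lemma 3.3, we can compute a rational $c_\nu>0$ with the following property. If the $\nu$th system is solvable, it has a solution with 1-Lipschitz components, bounded by one, that satisfies every clause with margin $c_\nu$.

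Triangulate $S$ by rational simplices of diameter less than $c_\nu/3$. Round the values of this solution at the vertices to multiples of $c_\nu/3$, and interpolate. Each component changes by less than $c_\nu$, so the result is still a solution. It belongs to a finite list computable from $\nu$, and each member of the list can be tested by linear programming. This decides solvability, which is impossible. □

We do not know the smallest dimensions in which Theorem 1.3 holds. In particular, our construction leaves open whether the distance to regularity is computable for a single piecewise linear equation, or for square systems.
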